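# A provably universal recurrent neural network with three neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a first-order recurrent neural network with **three neurons** and rational weights that simulates every Turing machine with polynomial slowdown. The activation may be ReLU or saturated-linear, the input is placed in the initial state, and there is no external memory. The smallest earlier first-order network we know of, due to Indyk (1995), has 25 neurons. Our network holds a queue in the binary digits of one number. We prove that this number stays close to an idealized queue for arbitrarily long computations, and we use the small difference between the two to store the program. We then settle the open level of Šíma's analog neuron hierarchy: a network of binary neurons with **two analog neurons** is Turing complete. This number of analog neurons is optimal.

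**Keywords:** Turing Completeness, Small Universal Networks, ReLU RNNs, Analog Neuron Hierarchy, Neural Queue, Stability.

## 1 Introduction

Since Shannon and Minsky, the theory of computation has asked how small a universal machine can be. For Turing machines, size is measured in states and symbols. For recurrent neural networks (RNNs), it is measured in neurons. The answer tells us at what size the behavior of a network becomes impossible to verify.

We ask three things of a universal network.

- It should be ordinary: one step is an affine map followed by a fixed activation, with no products of neurons and no external memory.
- It should be efficient: the slowdown is polynomial.
- It should be small, either in its total number of neurons or in the number that take non-binary values.

Siegelmann and Sontag (1995) met the first two requirements with 886 neurons, and Indyk (1995) brought the count down to 25. For the other measure of size, Šíma (2020) proved that three analog neurons suffice and that one does not. He left the case of two open.

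The usual designs are large because they keep each stack exactly. They compute the results of the possible stack operations in separate neurons, and then a controller selects one result. Both the selection and the controller cost neurons.

Stogin, Mali and Giles (2020) take a different approach to external memory. They apply one operator at every step, allow the memory to differ from its ideal content, and prove by induction that the difference stays within a margin that the activation tolerates. They also obtain a tape by letting one operator act on two joined stacks.

Our constructions have similar features, but keep the memory inside the network. In §4, the state differs from an ideal queue by an amount too small to affect which neurons are active. We make this difference do the work of the controller: its digits are the program, and its magnitude is the position at which the queue is written. Three neurons then suffice (Theorem 4.6). In §5, one linear operator acts on two joined stacks, which answers Šíma's question (Theorem 5.4).

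The least number of analog neurons is thus exactly two. The least total number of neurons is two or three, and we do not determine which.

## 2 Related Work

Stacks stored as digit expansions go back to Moore (1990) and Siegelmann and Sontag (1995). Koiran, Cosnard and Garzon (1994) used planar piecewise affine maps to obtain smaller universal networks, before Indyk (1995) reached 25 neurons. More recently, Chung and Siegelmann (2021) gave a 40-neuron network with polynomial slowdown. Like them, we encode the input in the initial state. Indyk's simulation and Šíma's simulation with three analog neurons take linear time, which ours do not.

Smaller counts have required richer models. Siegelmann and Margenstern (1999) use nine switch-affine neurons, which are a type of higher-order unit. Stogin, Mali and Giles (2020) use seven neurons with tensor weights and an external tape. Mali et al. (2023) study second-order networks. On the negative side, Šíma (2021) strengthens the lower bound for one analog neuron.

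The queue machines of §3 are periodically iterated morphisms, which are known to be Turing complete (Endrullis and Hendriks, 2014). Passing information through the parity of a length is due to Cocke and Minsky (1964). Lemma 3.2 adapts the halving method of Neary and Woods (2006). We append a single long word whose effect depends on its alignment, an idea that appears in Neary's (2015) binary tag systems. The realization of finite automata by threshold neurons in §5 is from Minsky (1967).

## 3 Digit Representation of a Queue Machine

This section contains no neural networks. We define a queue machine in §3.1, put it in a more uniform shape in §3.2, and represent its run by the digits of a real number in §3.3. An example follows in §3.4.

### 3.1 The parity system

**Definition 3.1** *(Queue machine, classical version).* A *parity system* consists of a finite alphabet $A$, a halting letter in $A$, and a map $h:A\times\{0,1\}\to A^*$. A nonempty initial word $u$ is extended to a sequence $a_0a_1\ldots$ as follows. For $n=0,1,\ldots$, as long as $a_n$ exists, append $h(a_n,n\bmod2)$. The system *halts at $n$* if $a_n$ is the first occurrence of the halting letter.

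**Lemma 3.2.** *For every deterministic Turing machine $M$, there is a parity system that halts on a word $u(w)$ if and only if $M$ halts on $w$. If $M$ takes $T$ steps, the system halts at an index polynomial in $T+|w|$. The word $u(w)$ is obtained by adding end markers to $w$, padding to the next power of two, and applying a fixed morphism.*

*Proof.* First replace $M$ by a one-tape machine that never leaves a tape of $N=2^k$ cells, but has an extra instruction that inserts a fresh cell after every cell. When it runs out of room, it uses this instruction, compacts its data, and moves its right end marker. The overhead is polynomial.

We regard the cells as finite-state processors working in rounds. In each round a cell may raise a flag. A flagged cell is written as one letter, namely its state. An unflagged cell is written as its state followed by a dummy letter that appends nothing. Processing the word for one round appends the word for the next.

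Modulo 2, the position of a cell's letter equals the number of flags before it in this round and all earlier rounds. The cell receives this bit and may use it to change state or to split in two.

We alternate rounds in which no flags are raised with rounds in which flags are allowed, beginning with the former. Suppose a cell receives $e_0,e_1,e_2$ in three successive rounds, of which only the middle one allows flags. Then $e_1-e_0$ is the parity of the flags to its left in that round, and $e_2-e_0$ is the parity of all flags in that round. In particular, one distinguished cell can broadcast a bit.

Each cell stores its tape symbol, whether it is under the head, and a copy of the control state. The head cell broadcasts its symbol, so every cell knows the next instruction. Writing, inserting cells, and producing the halting letter are then immediate.

It remains to move the head from cell $i_0$ to cell $i_0\pm1$. Number the cells $0,\ldots,N-1$ and proceed in stages $r=0,1,\ldots$. At stage $r$, flags are raised by the cells whose $r$ lowest binary digits are all ones.

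Cell $i$ has $\lfloor i/2^r\rfloor$ flags to its left. It therefore learns digit $r$ of $i$, and hence whether to raise its flag at the next stage. The total number of flags is $2^{k-r}$, which is odd exactly when $r=k$. This ends the loop.

At each stage $r<k$, the head cell broadcasts digit $r$ of $i_0$. Every cell computes digit $r$ of $i_0\pm1$ using one carry bit, and compares it with its own digit. The cell for which all comparisons succeed becomes the head. One machine step thus takes $O(\log N)$ rounds of $O(N)$ letters. ∎

### 3.2 The table system

Let $v=|A|+1$ and $P=2v$. Name the letters $v+1,\ldots,2v-1$, with $P-1$ as the halting letter. We call the elements of $\{0,\ldots,P-1\}$ *labels*. Encode a letter by $v$ labels,
$$\operatorname{code}(a)=(a,1,2,\ldots,v-1),$$
and extend this code to words.

**Definition 3.3** *(Queue machine, table version).* Define a table $\Phi$ on residues modulo $P$ by
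$$\Phi(a-ve)=\operatorname{code}(h(a,e)),\qquad a\in A,\quad e\in\{0,1\},$$
with $\Phi(0)$ and $\Phi(v)$ empty. Begin with the $m_0=v|u|$ labels of $\operatorname{code}(u)$. Extend them to a sequence $b_0b_1\ldots$ by appending $\Phi(b_m-m)$ at step $m=0,1,\ldots$, as long as $b_m$ exists.

The resulting sequence is $\operatorname{code}(a_0a_1\ldots)$. Indeed, the first label of $a_n$ has index $vn$, so it appends $\operatorname{code}(h(a_n,n\bmod 2))$. Each of the other labels gives the residue $0$ or $v$ and appends nothing. In particular, the label $P-1$ occurs exactly when the parity system halts.

### 3.3 The digit sequence

Concatenate $\Phi(0),\ldots,\Phi(P-1)$ into a list of $R$ labels. Let the $\nu$th label, for $1\le\nu\le R$, come from $\Phi(c_\nu)$. Set
$$S=2(R+1)P,\qquad D=Pm_0,$$
and choose any multiple $B$ of $4$ with $B\ge4(S+P+1)$. Note that $B\ge52$, that $D\ge8$, and that $B$ does not depend on the input.

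Divide the binary digits of a number in $[0,1)$ into *blocks* of length $B$. Place $\ell\in\{1,\ldots,B\}$ of block $j\ge0$ has *position* $Bj+\ell$ and weight $2^{-Bj-\ell}$. Block $j$ is *marked* if $P$ divides $j$.

**Definition 3.4** *(Background, probe and stamp).*

- The *background* is the rational number with a single 1 in each block. This 1 is at place $B/2$ in marked blocks and at place $B/2+2$ in the others.
- A *probe with label $b$* is a pattern occupying one block. It has $S+b$ leading ones at places $2,4,\ldots,2(S+b)$, a central 1 at place $B/2$, and $P-1-b$ trailing ones at places $B/2+4,B/2+6,\ldots$.
- The *stamp* $C\in[0,1)$ has, for each $\nu$, a probe with the $\nu$th label in block $2\nu P-c_\nu$. Its other digits are zero.

All these ones are at even positions, and every probe has $S+P$ of them. A 1 at an odd position is called a *signal*. We number signals from the left, starting at zero. The *rank* $\rho_m$ of signal $m$ is the number of ones strictly before it.

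**Definition 3.5** *(Queue machine, digit version).* Let $\xi_0$ be the background plus probes with labels $b_0,\ldots,b_{m_0-1}$ in blocks $0,P,\ldots,D-P$. If $\xi_m$ has a signal numbered $m$, put
$$\xi_{m+1}=\xi_m+C\,2^{-B(D+\rho_m)}.\tag{1}$$
Otherwise put $\xi_{m+1}=\xi_m$. Let $\xi$ be the limit.

The next proposition shows that this version agrees with the previous one. The label of a signal is the label of the probe in its block.

**Proposition 3.6.** *The following statements hold.*

1. *In each $\xi_m$ and in $\xi$, every block contains a 1. The distance from a 1 to the next is $B+3$ if the former is a signal with label $P-1$. Otherwise it lies between $2$ and $B+2$.*
2. *The signals of $\xi$ have labels $b_0,b_1,\ldots$. If signal $m$ exists, then $\xi_m,\xi_{m+1},\ldots$ and $\xi$ agree in their first $D+\rho_m$ blocks.*
3. *Signal $m$ has position $O((m+m_0)^2)$, with a constant independent of the input.*

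We first isolate the arithmetic in a lemma. Call a number *well formed* if it is the background plus probes in distinct, pairwise nonadjacent blocks.

**Lemma 3.7.** *A well formed number satisfies statement 1. It has one signal for each probe in a marked block, and no others. If signal $m$ has label $b$, then*
$$\rho_m\equiv b-m\pmod P.$$
*The ranks of successive signals differ by at least $S$.*

*Proof.* A probe can meet the background only at the center of its block, where the addition is as follows.

| Place | $B/2-1$ | $B/2$ | $B/2+1$ | $B/2+2$ |
|---|---|---|---|---|
| Probe alone | 0 | 1 | 0 | 0 |
| Added to an unmarked block | 0 | 1 | 0 | 1 |
| Added to a marked block | 1 | 0 | 0 | 0 |

The leading ones end by place $B/2-4$, and the trailing ones fit in the block. Thus there are no other carries, and no two ones are adjacent. The signals are exactly the ones in the last row.

The first 1 of every block is at place at most $B/2+2$. Its last 1 is at place at least $B/2$, unless the block has a signal with no trailing ones, which means label $P-1$. In that case the next block is unmarked and has no probe, so the distance is $B+3$. All other distances are at most $B+2$.

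Suppose signal $m$ lies in block $j$, and $k$ earlier blocks contain probes. Each earlier signal was formed by merging two ones. Therefore
$$\rho_m=j+k(S+P)-m+(S+b).\tag{2}$$
Since $P$ divides $j$ and $S$, the congruence follows. Finally, at least $S$ leading ones separate each signal from the previous signal. ∎

*Proof (of Proposition 3.6).* Put $e_0=D$ and $e_m=D+\rho_{m-1}+S$. As long as stamps are being added, we claim that $\xi_m$ is well formed, that its probes lie in blocks numbered at most $e_m-2$, and that its signals carry the labels present after $m$ steps of the table system. This holds for $m=0$.

Assume the claim for $m$, and suppose signal $m$ exists. Lemma 3.7 gives $D+\rho_m\ge e_m$. Thus the new stamp lies beyond all existing probes and changes no existing rank. Its own probes are nonadjacent and have offsets at most $S-2$.

Its $\nu$th probe lands in block
$$D+\rho_m+2\nu P-c_\nu.$$
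This block is marked exactly when $c_\nu\equiv\rho_m\equiv b_m-m\pmod P$. The new signals therefore spell $\Phi(b_m-m)$. This proves the claim. The limit is also well formed, and statements 1 and 2 follow.

Let $j_m$ be the block of signal $m$. At most $m_0+Rm$ probes precede it, so (2) gives $\rho_m\le j_m+O(m+m_0)$. Signal $m+1$ lies in the input or in one of the stamps numbered $0,\ldots,m$. Hence
$$j_{m+1}\le D+\rho_m+S\le j_m+O(m+m_0).$$
Summing proves statement 3. ∎

### 3.4 An example

Take $A=\{4,5\}$, so that $v=3$, $P=6$, and $5$ is the halting letter. Let $h(4,0)=4$ and $h(4,1)=5$, and let $5$ append nothing. The initial word $4$ generates $4,4,5$.

The nonempty table entries are $\Phi(1)=(5,1,2)$ and $\Phi(4)=(4,1,2)$. Thus $S=84$ and $D=18$, and the stamp has probes in blocks $11,23,35,44,56,68$.

Signal 0 has rank $88$, so its stamp is shifted by $106$ blocks. The probes land in blocks $117,129,141,150,162,174$. Only the last three are marked, and they yield signals with labels $4,1,2$. By (2), the first of these has rank $150+6\cdot90-3+88=775\equiv1\pmod 6$. Its stamp therefore yields $\Phi(1)$, which contains the halting label.

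## 4 Neural Network with Queue Memory

We define the queue operator in §4.1, realize it with three neurons in §4.2, and prove in §4.3 that it follows the digit sequence.

An RNN with $n$ neurons is a recurrence
$$x^{t+1}=\sigma(Wx^t+\beta),\qquad W\in\mathbb Q^{n\times n},\quad \beta\in\mathbb Q^n.$$
Throughout this section, $\sigma$ may be either the ReLU $\max(0,z)$ or the saturated-linear function $\min(1,\max(0,z))$, applied to each coordinate. The network *halts* at the first time $t$ with $x_1^t\ge1$.

### 4.1 The queue operator

We use the constants
$$\lambda=2^{1-B/2},\qquad \gamma=2\lambda-\lambda^2,\qquad \tau=1-3\cdot2^{-B-4},\qquad \epsilon=2^{-2B}.$$

**Definition 4.1** *(Queue operator).* For $q\ne\frac12$, let
$$\pi(q,p)=\begin{cases}(2q,\ -2p),&q<\frac12,\\[2pt] (2-2q+4\lambda p,\ \lambda p),&q>\frac12.\end{cases}$$

For $p=0$ this is the tent map. One use of the first branch removes a leading digit $0$ from $q$. Two successive uses of the second branch give
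$$(q,p)\longmapsto(4q-2-4\gamma p,\ 4\cdot2^{-B}p).\tag{3}$$
This removes the leading digits $10$ and adds a multiple of $p$ to the remaining digits.

### 4.2 The network

**Definition 4.2** *(The network $\mathcal N_B$).* The three neurons are updated by
$$\begin{aligned}
x_1'&=\sigma\left(2x_1-\tfrac4\tau x_2\right),\\
x_2'&=\sigma\left((2-\lambda)\tau x_1-(4-\lambda)x_2-\lambda x_3-\tfrac{1-\lambda}2\right),\\
x_3'&=\sigma\left(-4\tau x_1+6x_2-2x_3+\tfrac32\right).
\end{aligned}$$
A pair $(q,p)$ is represented by the state
$$E(q,p)=\left(\sigma(q/\tau),\ \sigma(q-\tfrac12-\lambda p),\ \sigma(\tfrac12-q-2p)\right).$$

The first coordinate of $E(q,p)$ is at least 1 exactly when $q\ge\tau$.

**Lemma 4.3.** *If $0\le q<\tau$ and $|q-\frac12|>2|p|$, then one step of $\mathcal N_B$ takes $E(q,p)$ to $E(\pi(q,p))$.*

*Proof.* Substitution shows that the network takes any state $x$ to $E(q',p')$, where
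$$q'=2\tau x_1-4x_2,\qquad p'=\tau x_1-x_2+x_3-\tfrac12.$$
Under the hypotheses, no argument of $\sigma$ in $E(q,p)$ exceeds 1, and $\tau x_1=q$. If $q<\frac12$, then $x_2=0$ and $x_3=\frac12-q-2p$. If $q>\frac12$, then $x_3=0$ and $x_2=q-\frac12-\lambda p$. In both cases $(q',p')=\pi(q,p)$. ∎

### 4.3 Proof of stability of the network

Write $\xi=0.d_1d_2\ldots$ in binary. Call $t$ a *checkpoint* if $t=0$ or $d_t=0$. Suppose the first $t$ digits contain $i$ ones, of which $m$ are signals. Define the *idealized queue* and the *scaled stamp* by
$$\bar q^t=2^t\xi_m\bmod1,\qquad s^t=C\,2^{t-B(D+i)}.$$
At a checkpoint, the network will hold the pair
$$q^t=\bar q^t+\frac{s^t}{2(1-2^{-B})},\qquad p^t=(-1)^{t+1}\frac{s^t}{2\gamma}.\tag{4}$$
In particular, $(q^0,p^0)$ is rational and depends on the input only through $\xi_0$ and $D$.

Let $t_*$ be the position of the first signal with label $P-1$, or $\infty$ if there is none.

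**Theorem 4.4** *(Stability). Start $\mathcal N_B$ at $E(q^0,p^0)$. At every checkpoint $t<t_*$, its state is $E(q^t,p^t)$, and*
$$0\le q^t-\bar q^t\le\epsilon,\qquad |p^t|\le\epsilon.\tag{5}$$
*The network halts at time $t_*$ if $t_*$ is finite, and never halts otherwise.*

The state is correct at time zero by definition. The theorem therefore reduces to the following inductive step.

**Proposition 4.5.** *Let $t<t_*$ be a checkpoint with $x^t=E(q^t,p^t)$. Then (5) holds and $x_1^t<1$. If $t+1=t_*$, then $x_1^{t+1}\ge1$. Otherwise, the state at the next checkpoint $t'$ is $E(q^{t'},p^{t'})$, and the network does not halt between $t$ and $t'$.*

*Proof.* Every block contains a 1, so $t-Bi<B$. Hence $0\le s^t\le2^{-3B}$. Since $\gamma\ge\lambda$, this proves (5).

If signal $m$ exists, it lies after position $t$, so $\rho_m\ge i$. By Proposition 3.6, the numbers $\xi_m$, $\xi_{m+1}$ and $\xi$ then agree through position $t+3B$. If signal $m$ does not exist, they are equal. We now consider the next digit.

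*Suppose $d_{t+1}=0$.* No two ones are adjacent, so $\bar q^t\le\frac13$. Lemma 4.3 applies and gives the pair $(2q^t,-2p^t)$. Since $\bar q^{t+1}=2\bar q^t$ and $s^{t+1}=2s^t$, this is (4) at time $t+1$.

*Suppose $d_{t+1}=1$.* Let $G$ be the distance to the following 1. Then
$$\bar q^t=\tfrac12+2^{-G-1}\varphi,\qquad 1\le\varphi\le\tfrac43,\qquad 2\le G\le B+3.$$
Thus $\frac12+2\epsilon<q^t<\tau$, and Lemma 4.3 applies. The first coordinate of $\pi(q^t,p^t)$ is
$$\tilde q=1-2^{-G}\varphi+\delta,\qquad |\delta|\le3\epsilon.$$

If $t+1=t_*$, then $G=B+3$, and
$$\tilde q\ge1-\tfrac83\,2^{-B-4}-3\epsilon\ge\tau.$$
The network halts.

Otherwise $G\le B+2$, and
$$\tfrac23-3\epsilon\le\tilde q\le1-4\cdot2^{-B-4}+3\epsilon<\tau.$$
The network does not halt, and Lemma 4.3 applies again with the second branch. The pair at time $t+2$ is therefore given by (3).

Since $s^{t+2}=4\cdot2^{-B}s^t$, its second coordinate is $p^{t+2}$. Its first coordinate is
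$$\begin{aligned}
4q^t-2-4\gamma p^t
&=(4\bar q^t-2)+\frac{2s^t}{1-2^{-B}}+2(-1)^ts^t\\
&=\Big[4\bar q^t-2+2\big(1+(-1)^t\big)s^t\Big]+\frac{s^{t+2}}{2(1-2^{-B})}.
\end{aligned}$$
It remains to check that the bracket equals $\bar q^{t+2}$.

If $t$ is odd, the digit at position $t+1$ is not a signal. The bracket is $4\bar q^t-2$, as required.

If $t$ is even, that digit is signal $m$, and its rank is $i$. The bracket has the additional term
$$4s^t=2^{t+2}C\,2^{-B(D+\rho_m)}=2^{t+2}(\xi_{m+1}-\xi_m),$$
by (1). Since $\xi_m$ and $\xi_{m+1}$ agree through position $t+2$, the bracket is $2^{t+2}\xi_{m+1}\bmod1=\bar q^{t+2}$. ∎

We can now state the result in terms of Turing machines.

**Theorem 4.6** *(Three neurons are universal). For every sufficiently large multiple $B$ of $4$, the network $\mathcal N_B$ has the following property, with either activation. For every deterministic Turing machine $M$ and input $w$, there is a rational initial state from which the network halts if and only if $M$ halts on $w$. For fixed $M$, this state has $O(|w|+1)$ bits and is computable from $w$ in logarithmic space. If $M$ takes $T$ steps, the network halts in time polynomial in $T+|w|$.*

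*Proof.* Apply Lemma 3.2 to a universal Turing machine with polynomial overhead. This fixes $P$, $S$ and the lower bound on $B$. Correctness and the time bound follow from Proposition 3.6 and Theorem 4.4.

The state $E(q^0,p^0)$ is obtained from $\xi_0$ and $2^{-BD}$ by fixed rational affine maps and clipping. Here $D=O(|w|+1)$, and $\xi_0$ is a fixed rational plus a dyadic number whose digits are a morphic image of the padded input. This gives the bounds on the encoding. ∎

## 5 Neural Network with Two Analog Neurons

We now count only the neurons that take non-binary values. In the notation of Šíma (2020), an *$\alpha$ANN* is a finite first-order network with $\alpha$ saturated-linear neurons and any number of Heaviside neurons. We take all weights to be rational.

Under the *offline protocol*, the network requests input symbols, receives them, and reports answers through binary neurons. There is no bound on the time between requests.

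**Theorem 5.1** (Šíma, 2020). *No 1ANN recognizes $\{0^n1^n:n\ge1\}$ offline, even with real weights. Every deterministic pushdown automaton can be simulated by a 2ANN, and every Turing machine by a 3ANN.*

### 5.1 The tape

Let $K$ and $L$ encode two stacks. We use one linear operator, which expands $K$ and contracts $L$. It can only move symbols from $K$ to $L$, so we need a way to return them. We get this by storing the *sum* of the stacks in one neuron. Clearing the other neuron then transfers the whole of $L$ to $K$.

**Definition 5.2** *(Tape, analog version).* A word $z_1\ldots z_n$ over $\{2,4\}$ is encoded as $\sum_i z_i8^{-i}$, with $z_1$ on top. The pair $(K,L)$ is represented by
$$y_1=(K+L)/8,\qquad y_2=L.$$
Given control values $u_-,u_+,r$, the two analog neurons are updated by
$$y_1'=\sigma\left(2y_1-\tfrac3{16}y_2+\tfrac18(u_+-u_-)\right),\qquad
y_2'=\sigma\left(\tfrac12y_2+u_+-r\right).$$

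**Lemma 5.3.** *These neurons perform the following operations exactly.*

- *Move, in three steps: pop $K$ if it is nonempty, and push a chosen symbol onto $L$. If $L$ is empty, the push may be omitted.*
- *Turn, in two steps: replace $(0,L)$ by $(L,0)$.*

*Proof.* If $r=0$ and nothing is clipped, one step gives
$$(K,L)\longmapsto(2K-u_-,\ L/2+u_+).$$
For a move, use zero controls for two steps. In the third, let $u_-$ be the top symbol of the original $K$, or zero if it was empty. Let $u_+=z/8$, where $z$ is the symbol to be pushed, or zero if there is none. The result is $(8K-u_-,(L+z)/8)$. Throughout, $0\le K\le16/7$ and $0\le L\le4/7$, so nothing is clipped.

For a turn, first take $r=1$ and $u_-=u_+=0$. This gives $y_1=L/16$ and $y_2=0$, which represents $(L/2,0)$. One step with zero controls then gives $(L,0)$. ∎

### 5.2 Collapse of the hierarchy

**Theorem 5.4.** *Every deterministic one-tape Turing machine, reading its input on request, can be simulated by a 2ANN that performs $T$ machine steps in time $O(T^2)$. Hence, under the offline protocol, $\alpha$ANNs recognize the same languages for all $\alpha\ge2$. The least number of analog neurons for Turing completeness is exactly two.*

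*Proof.* Two binary neurons compare $K=8y_1-y_2$ with $1/8$ and $7/16$. At the start of a move, these comparisons determine whether the stack is empty, has top symbol 2, or has top symbol 4.

Further binary neurons implement a finite automaton that observes these detectors and the input neurons. There is one neuron for each pair of a state and an observation. It fires when that pair occurred at the previous step. This is a threshold condition, because the indicator of a state is the sum of the neurons whose pairs lead to it. One additional neuron supplies the start state.

Any control values determined by the automaton's state are then linear in these neurons. A value of $K$ at time $t$ reaches the detectors at time $t+1$ and the automaton's state at time $t+2$. This is in time for the third step of a move.

Take the machine's tape to be one-way infinite. Store its configuration in $K$, with a fixed number of symbols per cell and with the control state recorded in the head cell. Each cell of the next configuration depends on three adjacent cells of the current one.

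The automaton pops the configuration and pushes its successor with a fixed lag, adding one blank cell at the end. It omits pushes during the initial lag, while $L$ is empty. After $K$ is empty, it continues until the successor is complete.

A turn now places the reversed successor in $K$. Copying it to $L$ and turning again restores the order. The automaton issues the machine's requests and answers during these sweeps. The initial blank configuration is written in the same way, starting from $K=L=0$.

Machine step $t$ costs $O(t)$ network steps, which proves the time bound. A Turing machine can simulate any rational $\alpha$ANN, including its requests and answers, so a 2ANN can do the same. Optimality follows from Theorem 5.1. ∎

## 6 Discussion and Complexity

The network $\mathcal N_B$ has eight nonzero weights and two nonzero biases. By Theorem 4.6, for one fixed $B$ it is undecidable whether a given initial state ever leads to $x_1\ge1$.

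With a time limit given in unary, the same question is P-complete under logarithmic-space reductions. Hardness follows from the polynomial slowdown. Membership holds because the state gains $O(1)$ bits per step. Thus the obstacle to parallel evaluation that Merrill et al. (2026) establish for nonlinear RNNs is already present with three neurons.

Two more neurons allow the encoded input to be presented one letter at a time. Reading $u(w)$ from right to left, they accumulate $\xi_0$ and $2^{-BD}$ by affine recurrences with multiplier $2^{-BvP}$, while the input weights hold the other three neurons at zero. An end marker then loads $E(q^0,p^0)$ and clears the two extra neurons.

Both constructions use exact arithmetic. Theorem 4.4 bounds a deliberate difference from the ideal queue and does not provide tolerance to noise. Finite networks with bounded states and analog noise recognize only regular languages (Maass and Orponen, 1998).

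A network with one neuron cannot be universal. Before halting, its only nonlinear event is a reset to zero, and a second reset makes it periodic. Whether it ever leaves its linear range can be decided from the closed form of a scalar affine recurrence.

The case of two neurons in total remains open. The pair $\sigma(q-\theta),\sigma(\theta-q)$ can iterate any continuous rational map of $[0,1]$ with two affine pieces meeting at $\theta$. This case therefore touches the reachability problem for one-dimensional piecewise affine maps, which to our knowledge is unresolved even for two pieces (Bournez, Kurganskyy and Potapov, 2018).

## 7 Conclusion

We represented a queue machine by additions to the digits of one number, and showed that three ReLU or saturated-linear neurons carry out these additions while staying close to the ideal queue. This lowers the size of a universal first-order RNN from 25 neurons to three, with polynomial slowdown.

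We then placed two stacks under one linear operator and showed that two analog neurons suffice when binary neurons are free. The offline analog neuron hierarchy therefore collapses at two analog neurons.
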